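# A Single Random Seed Makes Plain Self-Play Sample-Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study plain self-play in zero-sum Markov games: the learner fits one perturbed value function, and both players follow its equilibrium. Earlier polynomial guarantees for exploration in such games use separate value functions for the two players, an exploiter, or a cooperative exploration phase. We show that it suffices to regularize every value estimate toward the same random number. With $S$ states, $A$ and $B$ actions, horizon $H$ and $T$ steps, our algorithm has Nash regret $\widetilde O(H\sqrt{SABT})$ after a polynomial burn-in. In turn-based games the bound is $\widetilde O(H\sqrt{S(A+B)T})$, which is minimax optimal. With independent seeds, the same scheme needs $2^{\Omega(H)}$ episodes, and so does randomized least-squares value iteration at every noise level. Seeds that are always optimistic or pessimistic fail forever. The proof rests on an envelope identity: the uncertainty met on the equilibrium path, integrated over the seed, equals the distance between the optimistic and pessimistic values of the game.

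## 1 Introduction

In a Markov decision process (MDP), an agent can explore by acting greedily on one perturbed value function. The perturbation may be a deterministic bonus, or independent noise as in randomized least-squares value iteration (RLSVI) (Osband et al., 2016; Russo, 2019). Z. Xiong et al. (2022) generate all the noise of an episode from a single seed and obtain the minimax regret. Their estimate is optimistic at all states with constant probability, and pessimistic at all states with constant probability. In MDPs, the guarantees for these three kinds of perturbation differ by polynomial factors at most.

We ask what happens in two-player zero-sum games. The natural counterpart of acting greedily is *plain self-play*. The learner perturbs each entry of the empirical game using its visit count and some noise, solves that one game, and lets both sides play its equilibrium. Systems such as AlphaZero likewise train one evaluator for both sides (Silver et al., 2018). To our knowledge, no scheme of this form was known to learn a Nash equilibrium of every Markov game in polynomially many episodes.

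A small example shows the difficulty. The maximizing player, Max, can collect $v_1$ or pass the turn to Min. Min can concede $v_2>v_1$ or try a move that has never been played. Suppose the shared value function assigns the value $z$ to the untried move. If $z>v_2$, Min concedes. If $z<v_1$, Max does not pass. The move is therefore explored only for *intermediate* $z$. In a deep stochastic game, many such conditions must hold together. We prove that one uniform seed meets them as often as necessary.

**Our Contributions.**

- We propose SeedPlay, which is value iteration with a ridge penalty centered at one random number. It has no clipping and no variance estimates. With one seed per episode it has $\sqrt T$ regret, and its last recommendation converges (Theorem 1). The regret bound extends to general model classes (Theorem 3) and to imperfect information.
- If the seed is redrawn with probability $1/H$ at each step, the leading term is $\widetilde O(H\sqrt{SABT})$ (Theorem 2). For turn-based games it matches the minimax lower bound.
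- The usual alternatives fail. Independent seeds need $2^{\Omega(H)}$ episodes on a deterministic game (Theorem 4). Exact posterior sampling needs exponentially many episodes under its own prior. Seeds that avoid an interval of payoffs may never learn (Theorem 5).

Sharing the seed thus separates polynomial from exponential sample complexity in games, and no fixed degree of optimism can replace it.

**Main Challenge and Technical Overview.** In an MDP, an optimistic episode either performs well or gathers information. In a game, optimism for Max is pessimism for Min, so an optimistic episode may do neither. Our analysis has three steps.

1. We view the randomized value function as the value of a game that stops at random, more often at rarely played moves, and then pays the seed. Large and small seeds bracket the true value of every pair of policies.
2. The derivative of the game's value in the seed is the stopping probability along the equilibrium path. Integrating shows that self-play gathers information in proportion to the width of the bracket.
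3. For the sharp rate, we must control estimation errors on paths that a best response takes but self-play may not. Redrawing the seed makes the learner solve the subgames that follow every frequently played move. This reduces those errors to errors against a fixed function.

## 2 Related Work

**Randomized exploration.** Russo (2019) and Agrawal et al. (2021) prove worst-case bounds for RLSVI in MDPs. The single seed appears in Vaswani et al. (2020) for bandits and in Z. Xiong et al. (2022) for MDPs. We take from the latter the shared seed and the use of both optimism and pessimism.

**Markov games.** Bai and Jin (2020) solve general-sum games formed from upper and lower value functions. Nash-VI (Liu et al., 2021) plays a coarse correlated equilibrium of these functions and has regret $\widetilde O(H\sqrt{SABT}+H^3S^2AB)$. V-learning (Jin et al., 2021) uses a separate no-regret learner for each player, and replaces $AB$ by $A+B$ at the cost of higher powers of $H$. Jin et al. (2022) add an exploiter. The posterior sampling methods of Zhou et al. (2020) and W. Xiong et al. (2022) also compute a second policy to exploit the first.

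The closest algorithms are those of Zhang and Sandholm (2021) and Loftin et al. (2021). They solve an optimistic and a pessimistic zero-sum game, and take Max's exploration policy from one and Min's from the other. We use their rule of recommending the two pessimistic policies.

O'Donoghue et al. (2021) show that Thompson sampling can fail against an informed opponent, and leave self-play open. Abe et al. (2026) prove that self-play with one shared posterior draw learns each fixed matrix game with a unique equilibrium. Our bounds hold uniformly over Markov games.

**Borrowed techniques.** Randomized priors are due to Osband et al. (2018). The stopped game is a soft version of the fictitious state of R-max (Brafman and Tennenholtz, 2002), with pseudo-observations as in Tiapkin et al. (2022). Lee and Oh (2025) show that bonuses of order $1/n$ can replace empirical variances, and Lemma 9 adapts their argument. Xu et al. (2022) resample at geometric times. Hellinger comparisons of trajectory laws appear in Foster et al. (2021).

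Lemma 5 is an instance of the saddle-point envelope theorem of Milgrom and Segal (2002). Its one-player form goes back to the retirement option of Whittle (1980), and Abeille and Lazaric (2017) use the gradient of the optimal value to analyze Thompson sampling. Our contribution here is to use the identity to drive exploration in games.

## 3 Preliminaries

A game has horizon $H$, a set of $S$ states, an initial state $s_1$, and a terminal state $\bot$. At step $h$ in state $s$, Max chooses among at most $A$ actions and Min among at most $B$. We call $x=(h,s,a,b)$ a *move* and write $N$ for the number of moves. Thus $HS\le N\le HSAB$. In a *turn-based* game at most one player has a choice at each $(h,s)$, so $N\le HS(A+B)$.

Move $x$ produces an outcome $(r,s')$ from an unknown distribution $P_x$, and Min pays Max $r\in[0,1]$. At step $H$ the next state is $\bot$. All value functions vanish at $\bot$. We write $P_xf$ for the mean of a function $f$ of the outcome.

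Each $P_x$ is supported on at most $\Gamma$ outcomes, where $\Gamma\le 2S+2$ is known. This loses no generality, because the learner can round each reward randomly to $\{0,1\}$ without changing its mean.

For a pair $\pi=(\mu,\nu)$ of randomized Markov policies, $V^\pi_h(s)$ is the expected total reward from $(h,s)$. Let $V^{\dagger,\nu}=\max_\mu V^{\mu,\nu}$ and $V^{\mu,\dagger}=\min_\nu V^{\mu,\nu}$, and let $V^*$ be the minimax value. The *Nash gap* is
$$\mathrm{Gap}(\mu,\nu)=V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1).$$

The learner plays $K$ episodes, and $T=HK$. Before episode $k$ it recommends a pair $(\mu^k,\nu^k)$. As in Loftin et al. (2021), the *Nash regret* is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\mathrm{Gap}(\mu^k,\nu^k).$$
When episode $k$ is played with a single pair $\pi^k$, we also measure the executed policies by
$$\mathrm{VReg}(K)=\sum_{k=1}^K\big|V_1^*(s_1)-V_1^{\pi^k}(s_1)\big|.$$
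For an MDP this is the usual regret.

Let $x_h^k$ be the move at step $h$ of episode $k$. Let $n_x^k$ be the number of plays of $x$ before episode $k$, and let $\hat P_x^k$ be the empirical distribution of their outcomes (arbitrary if $n_x^k=0$). We fix $\delta\in(0,1)$ and put $L=\log(8NK/\delta)$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

## 4 Main Results

### 4.1 Algorithm

Fix a prior weight $m\ge1$ and put $\theta_x^k=m/(m+n_x^k)$. For a seed $z\in\mathbb R$, define by backward induction
$$\overline Q^k(x;z)=(1-\theta_x^k)\,\hat P_x^k\big(r+\overline V^k_{h+1}(s';z)\big)+\theta_x^k\,z,\qquad \overline V_h^k(s;z)=\operatorname{val}\,\overline Q^k(h,s,\cdot,\cdot\,;z). \tag{1}$$
Here $\operatorname{val}$ is the value of a zero-sum matrix game. Let $\pi_z^k=(\mu_z^k,\nu_z^k)$ play an equilibrium of each of these matrices, selected by any fixed measurable rule.

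> **Algorithm 1: SeedPlay**
>
> **Input:** prior weight $m$ and redraw probability $q\in\{0,1/H\}$.
>
> For episodes $k=1,\dots,K$:
> 1. Draw $z$ uniformly from $[-10H,10H]$.
> 2. Compute $\pi_z^k$ from (1).
> 3. Let both players follow $\pi_z^k$. Before each step $h\ge2$, with probability $q$, repeat lines 1–2 on the same data and continue from the current state.
> 4. Add the trajectory to the data.
>
> **Recommendation before episode $k$:** $(\mu^k,\nu^k)=(\mu^k_{-2H},\nu^k_{2H})$.

**A Random Constant Prior.** The estimate $\overline Q^k(x;z)$ minimizes
$$\sum_i\big(v-r_i-\overline V^k_{h+1}(s_i';z)\big)^2+m(v-z)^2$$
over $v$, where $(r_i,s_i')$ are the observed outcomes of $x$. All exploration comes from this one penalty.

**Recommendation.** Each player recommends the policy it would use if the seed were unfavorable to it. Recommendations play no part in data collection and need only be computed when wanted.

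**Computation.** Each seed requires $HS$ linear programs. In turn-based games these are simply maxima and minima. An episode uses at most two seeds on average.

### 4.2 Regret Analysis

**Theorem 1 (one seed per episode).** *Let $q=0$ and $m=\max\{72\Gamma L,\sqrt{\Gamma K/N}\}$. For every game, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)+\mathrm{VReg}(K)=O\big(HL\sqrt{\Gamma NK}\big),\qquad \mathrm{Gap}(\mu^K,\nu^K)=O\big(HL\sqrt{\Gamma N/K}\big).$$

**Theorem 2 (sharp rate).** *There is an absolute constant $C_0$ with the following property. Let $q=1/H$ and $m=\max\{C_0H\Gamma NL^2,\sqrt{K/N}\}$. For every game, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=O\big(HL\sqrt{NK}+H^2\Gamma N^2L^3\big)=\widetilde O\big(H\sqrt{SABT}+H^4S^3A^2B^2\big).$$
*On the same event, the recommendation of the episode minimizing $\overline V_1^k(s_1;2H)-\overline V_1^k(s_1;-2H)$ has gap at most $1/K$ times this bound.*

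For turn-based games, Theorem 2 finds an $\epsilon$-equilibrium in $\widetilde O(H^3S(A+B)/\epsilon^2)$ episodes once $\epsilon$ is polynomially small. These games include MDPs controlled by either player. Identifying an $\epsilon$-optimal policy in an MDP takes $\Omega(H^3SA/\epsilon^2)$ episodes (Domingues et al., 2021), so this rate is optimal up to logarithms. Theorem 1 gives the same rate without burn-in when $\Gamma=O(1)$.

For simultaneous moves, Theorem 2 has the leading term of Nash-VI and a larger lower-order term. We do not claim that the product $AB$ is optimal.

The argument for Theorem 1 extends beyond tables. Write $\rho^2(p,p')=\sum_o(\sqrt{p(o)}-\sqrt{p'(o)})^2$ for the squared Hellinger distance. Let $\mathcal P$ be a finite class of models, on a finite outcome set, that contains $P$. Define
$$u_k(x)=\max_{P',P''\in\mathcal P}\frac{\rho^2(P'_x,P''_x)}{1+\sum_{j<k}\sum_h\rho^2(P'_{x_h^j},P''_{x_h^j})}.$$
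Let $d\ge1$ bound $\sum_{k\le K}\min\{1,\sum_hu_k(x_h^k)\}$ for all sequences of trajectories. This is a Hellinger version of the generalized eluder dimension of Agarwal et al. (2023).

**Theorem 3 (model classes).** *Let $\Lambda=1+2\log(3|\mathcal P|/\delta)$ and $m=\max\{36\Lambda,\sqrt{\Lambda K/d}\}$. Run SeedPlay with $q=0$, with $\hat P^k$ a maximum likelihood model in $\mathcal P$, and with $\theta_x^k=\min\{1,m\,u_k(x)\}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(K)+\mathrm{VReg}(K)=O\big(H\sqrt{d\Lambda K}\big).$$

**Remark (imperfect information).** Suppose each player sees only a known function of the state, which determines its legal actions, and remembers its own observations and actions. Suppose also that the learner sees the full trajectory afterward. Theorems 1 and 3 then hold for behavior strategies, with $\pi_z^k$ any equilibrium of the stopped game of Section 5.1. The bounds do not involve the number of information sets, although solving that game may be expensive.

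### 4.3 Lower Bounds

The following results allow any rule for recommending policies from the data. They show that the necessary data are never collected.

*Independent-seed self-play* follows, in episode $k$, the equilibrium given by
$$\overline Q^k(x)=(1-\theta_x^k)\,\hat P_x^k\big(r+\overline V^k_{h+1}\big)+\beta_k\,(\theta_x^k)^\alpha\,\xi_x^k .$$
The $\xi_x^k$ are i.i.d., either standard Gaussian or uniform on $[-1,1]$. The parameters $m\ge1$ and $\alpha\in[1/2,1]$ are arbitrary, and $\beta_k>0$ may depend on the history. RLSVI is the Gaussian case with $m=1$ and $\alpha=1/2$. The uniform case with $\alpha=1$ and $\beta_k=10H$ is SeedPlay with $q=0$ and a separate seed for each move.

**Theorem 4 (independent seeds).** *For every $J\ge1$ there are two deterministic turn-based games with $H=2J+1$ and $N=O(H^{5/2})$ such that the following holds. For every version of independent-seed self-play and every $K$, the expected gap after $K$ episodes is at least $\frac12-O(K2^{-J})$ in one of the games.*

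By Theorem 1, the shared seed reaches any constant gap in these games within $\widetilde O(H^{9/2})$ episodes.

**Theorem 5 (missing seeds and posterior sampling).**

*(a) Let $0<v_1<v_2\le1$. Run SeedPlay with $q=0$, any $m$, ties broken toward the first action, and any seeds outside $(v_1,v_2)$. There are two games with four moves such that, for every $K$, the expected gap is at least $\frac12\min\{v_1,v_2-v_1\}$ in one of them.*

*(b) For every $A$ there is a product prior on deterministic turn-based games with $A+2$ moves such that the following holds. If both players follow an equilibrium of one exact posterior sample per episode, the Bayesian expected gap after $K$ episodes is at least $\frac14-K(3/4)^A$.*

Part (a) covers a fixed optimistic seed, a coin flip between optimism and pessimism, and every fixed finite set of seeds.

## 5 Proof Outline

### 5.1 Optimism and Pessimism

Fix an episode. In the *stopped game*, once move $x$ is selected, play stops with probability $\theta_x$ and Max receives $z$. Otherwise the outcome is drawn from $\hat P_x$.

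For a pair $\pi$ and a starting point, let $\hat W^\pi$ be the probability of stopping in this way. Let $\hat G^\pi$ be the expected reward excluding $z$. The payoff is
$$\hat G^\pi+z\hat W^\pi .$$
Recursion (1) is backward induction for this game. Hence $\pi_z$ is a saddle point from every starting point, with value $\overline V(z)$.

Let $W^\pi$ be the stopping probability with $P$ in place of $\hat P$. In terms of the true game,
$$W^\pi=\mathbb E^\pi\Big[1-\prod_h(1-\theta_{x_h})\Big]\le\mathbb E^\pi\min\Big\{1,\sum_h\theta_{x_h}\Big\}. \tag{2}$$
Lemma 3 shows that $\hat W^\pi$ and $W^\pi$ agree up to a constant factor. It also shows that $|V^\pi-\hat G^\pi|\le2H\hat W^\pi+\eta$ for a small $\eta$. The gap of the recommendation is therefore at most $\overline V(2H)-\overline V(-2H)+2\eta$.

### 5.2 Regret Decomposition

The function $\overline V(z)$ need not be convex or concave, and it can be flat at both ends of the seed range. Nevertheless, Lemma 5 gives
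$$\Delta:=\overline V(10H)-\overline V(-10H)=\int_{-10H}^{10H}\hat W^{\pi_z}\,dz. \tag{3}$$
The left side bounds the gap. The right side is controlled by the expectation of
$$Y_k=\min\Big\{1,\sum_h\theta^k_{x_h^k}\Big\},$$
which measures how unfamiliar episode $k$ is. Each move is played at most once per episode, so in the tabular algorithm
$$\sum_{k=1}^KY_k\le N\sum_{n=0}^{K-1}\frac m{m+n}\le NmL. \tag{4}$$
Balancing $HNmL$ against $K\eta$ gives Theorem 1.

### 5.3 Bound on Sum of Variance

The slack $\eta=2H\Gamma L/m$ contains $\Gamma$ because it is uniform over all policies. We need the bracket only for best responses to the recommendations. With redraws, (3) also applies at the successors of played moves. The best-response values there are close to $V^*$ in mean square (Lemma 7). Concentration for the fixed function $V^*$ and a total-variance argument then reduce the slack to $40HL/m$ (Lemmas 8 and 9). This gives Theorem 2.

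## 6 Conclusion

A value function shared by both players is enough for efficient exploration in zero-sum Markov games, provided its perturbation comes from one seed that ranges over the possible payoffs. The rate is minimax optimal in turn-based games, where independent seeds and fixed optimism both fail.

Three questions remain. We do not know whether the sharp rate holds without redraws, or whether its burn-in can be removed. We do not know whether plain self-play can replace $AB$ by $A+B$ under simultaneous moves. Finally, the envelope identity uses exact equilibria, and a version for approximate solvers would be useful in large games.

## Appendix A. Table of Notations

| Symbol | Meaning |
|---|---|
| $\hat G^\pi,\ \hat W^\pi$ | Expected reward and stopping probability in the stopped game |
| $W^\pi$ | Stopping probability under the true model |
| $\Delta_h^k(s)$ | $\overline V_h^k(s;10H)-\overline V_h^k(s;-10H)$ |
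| $g_h^k(s)$ | $V_h^{\dagger,\nu^k}(s)-V_h^{\mu^k,\dagger}(s)$, the gap from $(h,s)$ |
| $Y_k$ | $\min\{1,\sum_h\theta^k_{x_h^k}\}$ |
| $\kappa,\ \lambda$ | $2\Gamma L$ and $2L/(Hm)$ |
| $\mathbb E_k$ | Expectation given the history before episode $k$ |
| $\mathbb E_z$ | Average over a uniform seed |

We omit the episode and the starting point when they are fixed. Sums over the moves of an episode end when it reaches $\bot$.

## Appendix B. Good Events

We use three standard facts about the Hellinger distance: $\rho^2\le\mathrm{KL}$; total variation is at most $\rho$; and $|\sqrt{p(E)}-\sqrt{p'(E)}|\le\rho(p,p')$ for every event $E$.

**Definition 1.** A pair $(\hat P,\theta)$ is *$\gamma$-safe* if $(1-\theta_x)\rho^2(\hat P_x,P_x)\le\gamma\theta_x$ for every move $x$. An episode is $\gamma$-safe if its pair is. We always take $\gamma\le1/36$ and write $\eta=H\gamma$.

For a move $x$ at step $h$, define the following function of the outcome:
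$$\zeta_x^*=r+V_{h+1}^*(s')-P_x(r+V_{h+1}^*).$$

**Lemma 1.** *Suppose $m\ge72\Gamma L$. In the tabular algorithm there is an event $\mathcal E$, of probability at least $1-\delta/2$, on which for all $x$ and $k\le K$, with $n=n_x^k$,*
$$n\rho^2(\hat P_x^k,P_x)\le\kappa,\qquad n\,|\hat P_x^k\zeta_x^*|\le\lambda n\,\hat P_x^k(\zeta_x^*)^2+\frac{Hm}2. \tag{5}$$
*On $\mathcal E$, every episode is $\gamma$-safe with $\gamma=\kappa/m\le1/36$.*

*Proof.* Attach to each move an i.i.d. sequence of outcomes, revealed one per play. Fix $x$ and $1\le n\le K$.

The method of types (Cover and Thomas, 2006, Theorem 11.2.1) states that the empirical distribution of $n$ samples on at most $\Gamma$ points satisfies
$$\mathbb P\big(n\,\mathrm{KL}(\hat P\,\|\,P)>t\big)\le(n+1)^\Gamma e^{-t}.$$
For $t=\kappa$ this is at most $e^{-L}$.

Next, $|\lambda\zeta_x^*|\le\lambda H\le1/36$, and $e^{u-u^2}\le1+u$ for $|u|\le1/2$. Since $P_x\zeta_x^*=0$, the sampled values $\zeta_1,\dots,\zeta_n$ satisfy
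$$\mathbb E\exp\Big(\pm\lambda\sum_i\zeta_i-\lambda^2\sum_i\zeta_i^2\Big)\le1 .$$
As $L/\lambda=Hm/2$, Markov's inequality shows that the second bound in (5) fails with probability at most $2e^{-L}$. A union bound gives total failure probability $3NKe^{-L}\le\delta/2$.

Safety follows from $(1-\theta_x)/n=\theta_x/m$ when $n\ge1$, and from $\theta_x=1$ when $n=0$. ∎

**Lemma 2.** *Let $X_1,\dots,X_K\in[0,1]$ be adapted to a filtration, and let $\bar X_k$ be the conditional mean of $X_k$ given the past. For $t>0$, each of the following holds with probability at least $1-e^{-t}$:*
$$\sum_k\bar X_k\le2\sum_kX_k+2t,\qquad \sum_kX_k\le2\sum_k\bar X_k+t .$$

*Proof.* On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. Hence $\exp\sum_k(\bar X_k/2-X_k)$ and $\exp\sum_k(X_k-2\bar X_k)$ have mean at most one. Apply Markov's inequality. ∎

## Appendix C. Optimism and Pessimism

**Lemma 3.** *If $(\hat P,\theta)$ is $\gamma$-safe, then for every pair $\pi$ and every starting point,*
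$$\hat W^\pi\le\sqrt2\,W^\pi,\qquad W^\pi\le\sqrt2\,\hat W^\pi,\qquad |V^\pi-\hat G^\pi|\le2H\hat W^\pi+\eta .$$

*Proof.* Let $\hat{\mathbb P}$ and $\mathbb P$ be the laws of the stopped trajectory under $\hat P$ and $P$. They have the same policy factors and stopping factors. Their geometric mean is therefore generated by the same process with the sub-probability kernel $\sqrt{\hat P_xP_x}$. This kernel has mass $1-\rho^2(\hat P_x,P_x)/2$.

The total mass lost by that process is $\rho^2(\hat{\mathbb P},\mathbb P)/2$. Let $\omega$ range over prefixes that end with the selection of a move $x=x(\omega)$. Adding up the losses, and then using safety and Cauchy–Schwarz,
$$\rho^2(\hat{\mathbb P},\mathbb P)=\sum_\omega\sqrt{\hat{\mathbb P}(\omega)\mathbb P(\omega)}\,(1-\theta_x)\rho^2(\hat P_x,P_x)\le\gamma\sum_\omega\sqrt{\hat{\mathbb P}(\omega)\mathbb P(\omega)}\,\theta_x\le\gamma\sqrt{\hat W^\pi W^\pi}.$$
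The left side is at least $(\sqrt{\hat W^\pi}-\sqrt{W^\pi})^2$. So either both stopping probabilities vanish, or $t=\sqrt{W^\pi/\hat W^\pi}$ satisfies
$$t+1/t\le2+\tfrac1{36}<2^{1/4}+2^{-1/4}.$$
This proves the first two claims. It also gives $\rho(\hat{\mathbb P},\mathbb P)\le2\sqrt{\gamma\hat W^\pi}\le\hat W^\pi+\gamma$.

Define a function $f$ of the stopped trajectory as follows. Take the reward collected. If play was stopped, add the expected reward of executing the selected move and continuing with $\pi$ in the true game. Then $0\le f\le H$, $\mathbb Pf=V^\pi$, and $0\le\hat{\mathbb P}f-\hat G^\pi\le H\hat W^\pi$. Finally,
$$|\hat{\mathbb P}f-\mathbb Pf|\le H\rho(\hat{\mathbb P},\mathbb P)\le H\hat W^\pi+\eta. \qquad ∎$$

**Lemma 4.** *The following hold from every starting point.*

*(a) In a $\gamma$-safe episode, for every $z\ge2H$,*
$$\overline V(-z)-\eta\le V^{\mu_{-z},\dagger}\le V^*\le V^{\dagger,\nu_z}\le\overline V(z)+\eta .$$

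*(b) If episodes $j$ and $k$ are $\gamma$-safe and $\theta^k\le\theta^j$, then $g^k\le\Delta^j+4\eta$.*

*Proof.* (a) For any $\mu$, Lemma 3 and the saddle-point property give
$$V^{\mu,\nu_z}\le\hat G^{\mu,\nu_z}+z\hat W^{\mu,\nu_z}+\eta\le\overline V(z)+\eta .$$
The lower bound is symmetric.

(b) By (2), $W^\pi$ is nondecreasing in $\theta$. Lemma 3 therefore gives $\hat W^{\pi,k}\le2\hat W^{\pi,j}$ for every $\pi$. Applying Lemma 3 twice more,
$$\hat G^{\pi,k}+2H\hat W^{\pi,k}\le V^\pi+8H\hat W^{\pi,j}+\eta\le\hat G^{\pi,j}+10H\hat W^{\pi,j}+2\eta .$$
Taking minimax values yields $\overline V^k(2H)\le\overline V^j(10H)+2\eta$. Symmetrically, $\overline V^k(-2H)\ge\overline V^j(-10H)-2\eta$. Now apply (a) with $z=2H$. ∎

## Appendix D. Regret Decomposition

**Lemma 5 (envelope identity).** *From every starting point, $\overline V(z)$ is nondecreasing and $1$-Lipschitz. For every selection of saddle points, $\overline V'(z)=\hat W^{\pi_z}$ for almost every $z$. In particular, (3) holds.*

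*Proof.* We follow the argument of Milgrom and Segal (2002). Take seeds $z\ne z'$. The pair $(\mu_{z'},\nu_z)$ earns at least $\overline V(z')$ under seed $z'$ and at most $\overline V(z)$ under seed $z$. Combining this with the same statement for $z$ and $z'$ exchanged,
$$(z'-z)\,\hat W^{\mu_z,\nu_{z'}}\le\overline V(z')-\overline V(z)\le(z'-z)\,\hat W^{\mu_{z'},\nu_z}. \tag{6}$$
Since $0\le\hat W\le1$, the first claim follows.

The graph $\{(z,\mu_z,\nu_z):z\in\mathbb R\}$ lies in a Euclidean space, so it has at most countably many isolated points. Take $z$ such that its graph point is not isolated and $\overline V$ is differentiable at $z$. Almost every $z$ qualifies. There are $z_i\ne z$ with $(z_i,\mu_{z_i},\nu_{z_i})\to(z,\mu_z,\nu_z)$.

The stopping probability is a polynomial in the policy entries. By (6), the difference quotients along $z_i$ lie between two sequences that both converge to $\hat W^{\pi_z}$. Thus $\overline V'(z)=\hat W^{\pi_z}$. A Lipschitz function is the integral of its derivative, which gives (3). ∎

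By Lemmas 3 and 5, in a $\gamma$-safe episode we have $0\le\Delta_h^k(s)\le20H$ and
$$\Delta_h^k(s)=20H\,\mathbb E_z\hat W_h^{\pi_z}(s)\le30H\,\mathbb E_zW_h^{\pi_z}(s). \tag{7}$$

**Lemma 6.** *Run SeedPlay with $q=0$ and any $(\hat P^k,\theta^k)$ determined by the past. For $t>0$ put $\mathcal Y=\sum_kY_k+t$. With probability at least $1-2e^{-t}$, if all episodes are $\gamma$-safe, then*
$$\sum_k\Delta_1^k(s_1)\le60H\mathcal Y,\qquad \max\{\mathrm{Reg}(K),\mathrm{VReg}(K)\}\le100H\mathcal Y+2K\eta .$$

*Proof.* Let $z_k$ be the seed of episode $k$. Let $W_k$ be the value of $W_1^\pi(s_1)$ for the executed pair. By (2), $W_k\le\mathbb E_k[Y_k\mid z_k]$. Apply Lemma 2 to $Y_k$ twice, once with the seed included in the past and once without. Both $\sum_kW_k$ and $\sum_k\mathbb E_kY_k$ are then at most $2\mathcal Y$.

By (7), $\Delta_1^k(s_1)\le30H\,\mathbb E_kY_k$, which proves the first bound. Lemma 4(a) and the monotonicity of $\overline V$ give $g_1^k(s_1)\le\Delta_1^k(s_1)+2\eta$. This bounds $\mathrm{Reg}$.

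For $\mathrm{VReg}$, Lemma 4(a) gives $|V^*-\overline V(z_k)|\le\Delta+\eta$. Since $|z_k|\le10H$, Lemma 3 gives
$$|\overline V(z_k)-V^{\pi^k}|\le12H\hat W^{\pi^k}+\eta\le17HW_k+\eta .$$
Add these two inequalities and sum over $k$. ∎

## Appendix E. Bounds on Sum of Variance

In this appendix the parameters are those of Theorem 2, with $C_0\ge72$, and $\eta=H\kappa/m$.

**Lemma 7.** *There is an event $\mathcal E'\subseteq\mathcal E$, of probability at least $1-\delta$, on which*
$$\sum_k\Delta_1^k(s_1)\le360HNmL$$
*and, for every $k$ and every move $x$ at step $h$,*
$$n_x^k\,P_x(g_{h+1}^k)^2\le R:=C_1H^3NmL .$$
*The absolute constant $C_1$ does not depend on $C_0$.*

*Proof.* Toss the redraw coins for all steps of episode $k$ in advance. Let $\tau$ be the last step at which a seed is due to be drawn. Then $\mathbb P(\tau=1)\ge1/e$, and $\mathbb P(\tau=h)\ge1/(eH)$ for every $h$.

The event $\{\tau=h\}$ depends only on coins at steps $h$ and later, so it is independent of $s_h^k$. Given this event and $s_h^k$, the rest of the episode follows $\pi_z^k$ for a fresh uniform $z$. In a safe episode, (2) and (7) therefore give
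$$\mathbb E_kY_k\ge\frac1{30H}\sum_h\mathbb P(\tau=h)\,\mathbb E_k\Delta_h^k(s_h^k).$$
Put $Z_k=\sum_hP_{x_h^k}\Delta_{h+1}^k\in[0,20H^2]$. Since $\mathbb E_kZ_k=\sum_{h\ge2}\mathbb E_k\Delta_h^k(s_h^k)$, we obtain
$$\Delta_1^k(s_1)\le90H\,\mathbb E_kY_k,\qquad \mathbb E_kZ_k\le90H^2\,\mathbb E_kY_k .$$

Apply Lemma 2 with $t=L$ to $Y_k$ and to $Z_k/(20H^2)$, and intersect the two events with $\mathcal E$. The result $\mathcal E'$ has probability at least $1-\delta$. On it, (4) gives
$$\sum_k\mathbb E_kY_k\le4NmL,\qquad \sum_kZ_k\le740H^2NmL .$$
The first claim follows.

For $j<k$, Lemma 4(b) gives $(g_{h+1}^k)^2\le40H\Delta_{h+1}^j+32\eta^2$ at every state. Take the mean under $P_x$ and sum over the $n_x^k$ earlier episodes that played $x$:
$$n_x^k\,P_x(g_{h+1}^k)^2\le40H\sum_jZ_j+32K\eta^2 .$$
Finally, $K\le Nm^2$, $\Gamma\le4N$ and $m\ge\Gamma NL^2$. Hence $K\eta^2\le4NH^2\Gamma^2L^2\le16H^2Nm$. ∎

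Fix $k$. Call $\pi$ a *test pair* if one player uses its recommendation and the other uses a Markov policy that is a best response from every state. For a test pair, write
$$U=V^\pi,\qquad Q(x)=P_x(r+U_{h+1}),\qquad \zeta_x=r+U_{h+1}(s')-Q(x).$$

**Lemma 8.** *If $C_0$ is large enough, then on $\mathcal E'$, for every $k$, test pair and move,*
$$(1-\theta_x)\,|\hat P_x\zeta_x|\le2\lambda(1-\theta_x)\,\hat P_x\zeta_x^2+H\theta_x .$$

*Proof.* The claim is trivial if $n=n_x^k=0$, so let $n\ge1$. The function $U_{h+1}-V_{h+1}^*$ has constant sign, and its absolute value is at most $g_{h+1}^k\le H$. Let $D$ be this function minus its mean under $P_x$. Then $\zeta_x=\zeta_x^*+D$ and $|D|\le H$. Lemma 7 gives $nP_xD^2\le R$.

For nonnegative numbers $\hat p,p$ and $e=|\sqrt{\hat p}-\sqrt p|$, we have $|\hat p-p|\le2e\sqrt p+e^2$ and $\hat p\le2p+2e^2$. Sum these over outcomes, with weights $|D|$ and $D^2$ respectively. Cauchy–Schwarz and the first bound in (5) give
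$$n|\hat P_xD|\le2\sqrt{\kappa R}+\kappa H,\qquad n\hat P_xD^2\le2R+2\kappa H^2 .$$
Since $(\zeta_x^*)^2\le2\zeta_x^2+2D^2$, the second bound in (5) yields
$$n|\hat P_x\zeta_x|\le2\lambda n\hat P_x\zeta_x^2+\frac{Hm}2+\Big[4\lambda R+4\lambda\kappa H^2+2\sqrt{\kappa R}+\kappa H\Big].$$

The condition $m\ge C_0H\Gamma NL^2$ implies
$$\lambda R\le\frac{2C_1}{C_0}Hm,\qquad \kappa R\le\frac{2C_1}{C_0}H^2m^2,\qquad \lambda\kappa H^2\le\kappa H\le\frac2{C_0}Hm .$$
For large $C_0$ the bracket is at most $Hm/2$. Divide by $m+n$. ∎

**Lemma 9.** *On $\mathcal E'$, every test pair satisfies, from the initial state,*
$$|V^\pi-\hat G^\pi|\le2H\hat W^\pi+\frac{40HL}m .$$

*Proof.* Let $o(x)$ be the probability that the stopped game selects $x=(h,s,a,b)$ under $\pi$. Then $\sum_xo(x)\le H$ and $\sum_xo(x)\theta_x=\hat W^\pi\le1$. For any functions $f_h$ that vanish at $\bot$, telescoping gives
$$f_1(s_1)=\sum_xo(x)\big[f_h(s)-(1-\theta_x)\hat P_xf_{h+1}\big]. \tag{8}$$
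Define
$$\Sigma_1=\sum_xo(x)(1-\theta_x)|\hat P_x\zeta_x|,\qquad \Sigma_2=\sum_xo(x)(1-\theta_x)\hat P_x\zeta_x^2 .$$
By Lemma 8, $\Sigma_1\le2\lambda\Sigma_2+H\hat W^\pi$.

The value $U_h(s)$ is the average of $Q(h,s,\cdot,\cdot)$ under $\pi$. Also, $\hat G^\pi=\sum_xo(x)(1-\theta_x)\hat P_xr$. So (8) with $f=U$ gives
$$V^\pi-\hat G^\pi=\sum_xo(x)\big[\theta_xQ(x)-(1-\theta_x)\hat P_x\zeta_x\big].$$
Since $0\le Q\le H$,
$$|V^\pi-\hat G^\pi|\le H\hat W^\pi+\Sigma_1\le2H\hat W^\pi+2\lambda\Sigma_2. \tag{9}$$

It remains to bound $\Sigma_2$. Pointwise,
$$\zeta_x^2=(r+U_{h+1})^2-Q(x)^2-2Q(x)\zeta_x\le U_{h+1}^2+2H-Q(x)^2-2Q(x)\zeta_x .$$
Using $\sum_xo(x)\le H$ and $\sum_xo(x)\theta_xQ(x)^2\le H^2$, we get
$$\Sigma_2\le\sum_xo(x)\big[(1-\theta_x)\hat P_xU_{h+1}^2-Q(x)^2\big]+3H^2+2H\Sigma_1 .$$
By Jensen's inequality, replacing $Q(x)^2$ by $U_h(s)^2$ can only increase the first sum. After this replacement it equals $-U_1(s_1)^2\le0$, by (8) with $f=U^2$.

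Thus $\Sigma_2\le5H^2+4\lambda H\Sigma_2$. Since $\lambda H\le1/36$, we have $\Sigma_2\le10H^2$. Substitute this into (9). ∎

## Appendix F. Proof of the Main Theorems

**Proof of Theorem 1.** Combine Lemma 1, Lemma 6 with $t=L$, and (4). With probability at least $1-\delta$, both regrets are
$$O\big(HNmL+KH\Gamma L/m\big)=O\big(HL\sqrt{\Gamma NK}+H\Gamma NL^2\big).$$
Summing Lemma 4(b) over $j\le K$ gives
$$K\,\mathrm{Gap}(\mu^K,\nu^K)\le\sum_j\Delta_1^j(s_1)+4K\eta,$$
which obeys the same bound.

If $K\ge\Gamma NL^2$, the square-root term dominates. Otherwise all three quantities are at most $HK\le HL\sqrt{\Gamma NK}$. ∎

**Proof of Theorem 2.** Work on $\mathcal E'$. Apply Lemma 9 to the test pair $\pi$ that contains $\nu^k=\nu_{2H}^k$. By the saddle-point property,
$$V_1^{\dagger,\nu^k}(s_1)\le\hat G^\pi+2H\hat W^\pi+\frac{40HL}m\le\overline V_1^k(s_1;2H)+\frac{40HL}m .$$
The other test pair gives the corresponding lower bound on $V_1^{\mu^k,\dagger}(s_1)$. Therefore
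$$\mathrm{Gap}(\mu^k,\nu^k)\le\overline V_1^k(s_1;2H)-\overline V_1^k(s_1;-2H)+\frac{80HL}m\le\Delta_1^k(s_1)+\frac{80HL}m .$$
By Lemma 7, the right side sums to at most
$$360HNmL+80KHL/m=O\big(HL\sqrt{NK}+H^2\Gamma N^2L^3\big).$$
The minimum over $k$ of the middle expression is at most its average, which proves the last claim. ∎

**Proof of Theorem 3.** For $P'\in\mathcal P$, consider the product, over observed moves $x$ with outcomes $o$, of
$$\sqrt{P'_x(o)/P_x(o)}\;\exp\big(\rho^2(P'_x,P_x)/2\big).$$
This is a nonnegative supermartingale, because $P_x\sqrt{P'_x/P_x}=1-\rho^2(P'_x,P_x)/2$. By Ville's maximal inequality, with probability at least $1-\delta/3$, all these products stay below $3|\mathcal P|/\delta$.

A maximum likelihood model has likelihood ratio at least one against $P$. Hence
$$1+\sum_{j<k}\sum_h\rho^2\big(\hat P^k_{x_h^j},P_{x_h^j}\big)\le\Lambda,$$
and so $\rho^2(\hat P_x^k,P_x)\le\Lambda u_k(x)$. Every episode is therefore $(\Lambda/m)$-safe. Also, $\sum_kY_k\le md$.

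Lemma 6 with $t=\log(3/\delta)$ bounds both regrets by
$$O\big(Hmd+KH\Lambda/m\big)=O\big(H\sqrt{d\Lambda K}+Hd\Lambda\big).$$
If $K<d\Lambda$, use the trivial bound $HK$ instead. ∎

**Proof of the Remark.** The stopped game is a finite zero-sum game with perfect recall, so it has a saddle point in behavior strategies (Kuhn, 1953). The proofs of Theorems 1 and 3 use Lemmas 3–6 only at the initial state. There the lemmas need the saddle-point property, the product form of trajectory probabilities, and continuity in finitely many policy entries. All of these hold for behavior strategies. ∎

## Appendix G. Proof of the Lower Bounds

**Proof of Theorem 4.**

*The games.* Let $\ell=\sqrt{2J}$ and $B=2\lceil20000J\ell\rceil$. There is one state per step, named $u_1,w_1,\dots,u_J,w_J,u_{J+1}$.

- At $u_i$ with $i\le J$, Max either exits to $\bot$ (move $e_i$) or continues to $w_i$ (move $c_i$).
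- At $w_i$, Min has $B$ moves, all leading to $u_{i+1}$.
- At $u_{J+1}$, Max has two moves, one of which pays $1$.

All other rewards are zero. The two games differ only in which final move pays. Both have value $1$ and $N=O(J^{5/2})$.

*Regular episodes.* Write $\sigma_x=\theta_x^\alpha$, so that $\theta_x\le\sigma_x\le\sqrt{\theta_x}$. Let $E_i^k$ be the event that $\sigma_{c_i}\xi_{c_i}\ge\sigma_{e_i}\xi_{e_i}$ in episode $k$. Given the past, these events are independent over $i$, and each has probability $1/2$ by symmetry. Call episode $k$ *regular* if the following hold.

1. Every $|\xi_x^k|$ is at most $\ell$.
2. At each $w_i$, one of the $B/2$ least played moves (ties broken by index) has $\xi_x^k\le-1/2$.
3. At least one of $E_1^k,\dots,E_J^k$ fails.
4. If $k-1\ge8J$, at least a quarter of $E_1^1,\dots,E_1^{k-1}$ fail.

Both noise laws are $1$-sub-Gaussian and satisfy $\mathbb P(\xi\le-1/2)\ge1/4$. Using Hoeffding's inequality for condition 4, an episode is irregular with probability at most
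$$2Ne^{-J}+J(3/4)^{B/2}+2^{-J}+e^{-J}=O(2^{-J}).$$

*Regular episodes never reach the end.* Let $M=\lceil1200Jm\rceil$. We claim that, as long as all episodes are regular:

- $u_{J+1}$ is not reached;
- $c_1$ is played only when $E_1^k$ occurs;
- $c_1$ is played at most $M$ times.

Assume this before a regular episode $k$. All observed rewards are zero, so $\overline Q^k$ is proportional to $\beta_k$. We may take $\beta_k=1$.

Each $w_i$ has been visited at most $M$ times. The move in condition 2 therefore has count at most $2M/B\le m/(16\ell)$. For this move, $1-\theta_x\le1/(16\ell)$ and $\sigma_x\ge15/16$.

Now argue backward from $\overline V(u_{J+1})\le\ell$. If $\overline V(u_{i+1})\le\ell$, then
$$\overline V(w_i)\le\tfrac1{16}-\tfrac{15}{32}<-\tfrac14 .$$
Consequently,
$$\overline Q(c_i)\le\sigma_{c_i}\xi_{c_i}-\tfrac14(1-\theta_{c_i}),\qquad \overline Q(e_i)=\sigma_{e_i}\xi_{e_i}, \tag{10}$$
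and $\overline V(u_i)\le\ell$. So (10) holds for every $i$. Max can continue at $u_i$ only if $E_i^k$ occurs. By condition 3, $u_{J+1}$ is not reached.

Finally, suppose $c_1$ has already been played $M$ times. Then $k-1\ge M\ge8J$. By condition 4 and the induction hypothesis, $e_1$ has been played at least $M/4$ times. Hence
$$\sigma_{c_1}\xi_{c_1}-\sigma_{e_1}\xi_{e_1}\le3\ell\sqrt{m/M}\le\frac3{\sqrt{600}}<\frac18\le\frac14(1-\theta_{c_1}).$$
By (10), Max exits. This completes the induction.

*The gap.* Run the learner on both games with the same randomness. With probability $1-O(K2^{-J})$, neither run reaches $u_{J+1}$, so both produce the same recommendation. Its Max policy earns a total of at most $1$ across the two games. The two gaps then sum to at least $1$, and the theorem follows. ∎

**Proof of Theorem 5.** (a) At step 1, Max's first move ends the game with reward $v_1$, and the second passes to Min with reward $0$. Min's first move pays $v_2$, and the second pays $y\in\{0,1\}$. The two games correspond to the two values of $y$.

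While Min's second move is unplayed, its value is $z$. Under the tie-breaking rule, Min selects it only if $z<\theta z+(1-\theta)v_2$, where $\theta$ belongs to Min's first move. This requires $z<v_2$. In that case passing also has value $z$. Max then passes only if $z>\theta'z+(1-\theta')v_1$, where $\theta'$ belongs to Max's first move. This requires $z>v_1$. So $y$ is never observed.

Suppose the recommendation passes with probability $p$. Relative to the value of the game, Max loses $(1-p)(v_2-v_1)$ when $y=1$ and $pv_1$ when $y=0$. These losses sum to at least $\min\{v_1,v_2-v_1\}$.

(b) At step 1, Min either ends the game with reward $1/2$ or passes to Max with reward $0$. Max then has $A$ moves with deterministic rewards $y_1,\dots,y_A$. Under the prior these are i.i.d. Bernoulli$(1/4)$, and everything else is known.

In an equilibrium of a sampled game, Min passes only if all sampled rewards are zero. Until the first pass, the posterior equals the prior, so this has probability $p=(3/4)^A$ in each episode. Thus no pass occurs with probability at least $1-Kp$.

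Given that no pass occurs, $y$ has its prior law and is independent of the recommendation $(\mu,\nu)$. Moreover,
$$\mathrm{Gap}(\mu,\nu)\ge V_1^*(s_1)-V_1^{\mu,\dagger}(s_1)\ge\tfrac12\mathbf 1\{y\ne0\}-\sum_a\mu(a)y_a .$$
The right side has conditional mean $1/4-p/2$. We may assume $Kp\le1/4$, since otherwise the claim is trivial. The expected gap is then at least $(1-Kp)(1/4-p/2)\ge1/4-Kp$. ∎
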